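\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\widetilde O(1)}

\title{Simultaneous $(1-\eps)$-Maximin Share and Envy-Based Guarantees\\ for Ordered Instances with Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the maximin share (MMS) must be given up in order to control envy when indivisible goods are divided among additive agents. Without envy constraints, it was recently shown that $(1-\eps)$-MMS allocations exist once the number of agents is large enough. Together with EFX or EF1, the best factor in the literature for many agents is $2/3$, even for ordered instances, in which all agents rank the goods alike.

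We close this gap for ordered instances. For every $\eps>0$, every ordered instance with at least $n_0(\eps)$ agents and any number of goods has (i) a partial allocation that is EFX and $(1-\eps)$-MMS, and (ii) a complete allocation that is EF1 and $(1-\eps)$-MMS. The envy guarantees are exact, and the share guarantee holds for every agent. The proof is existential and places a deferred acceptance procedure inside a market equilibrium.
\end{abstract}

\section{Introduction}

An agent who receives a bundle of indivisible goods can judge it in two ways. She can compare it with a benchmark that depends only on her own valuation, or with the bundles of the other agents. The standard benchmark is the \emph{maximin share} (MMS) \cite{Bud11}. The standard comparisons are \emph{envy-freeness up to one good} (EF1) \cite{LMMS04,Bud11} and the stronger \emph{envy-freeness up to any good} (EFX) \cite{CKM19}.

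Exact MMS allocations need not exist for additive valuations \cite{KPW18}. However, the loss vanishes as the number $n$ of agents grows. Lin, Liu, Tao, Wu and Zhang \cite{LLT26} and, independently, Feige and Grinberg \cite{FG26b} proved that $(1-\eps)$-MMS allocations exist for all sufficiently large $n$. Both proofs begin by passing to an \emph{ordered} instance, where the agents share a ranking of the goods. Neither bounds envy.

Simultaneous guarantees are much weaker. Following \cite{AMN20,CKMS21}, Akrami and Rathi \cite{AR25} obtained $2/3$-MMS together with EFX for partial allocations, and together with EF1 for complete ones. On ordered instances, envy-cycle elimination gives EFX \cite{PR20} and a factor that tends to $2/3$ \cite{BK20}. Akrami and Reichert \cite{AR26} combined EFX and EF1 with ordinal relaxations of MMS on ordered instances, and pointed out that no multiplicative constant above $2/3$ was known even there. This leaves open whether controlling envy in ordered instances costs a constant fraction of the share.

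\subsection{Our Results}

We show that, with many agents, it does not.

\begin{theorem}\label{thm:efx}
For every $\eps>0$ there is $n_0(\eps)$ such that every ordered additive instance with $n\ge n_0(\eps)$ agents has a partial allocation that is both EFX and $(1-\eps)$-MMS.
\end{theorem}

\begin{theorem}\label{thm:ef1}
Every ordered additive instance with $n\ge n_0(\eps)$ agents has a complete allocation that is both EF1 and $(1-\eps)$-MMS.
\end{theorem}

The threshold $n_0$ does not depend on the number of goods. The factor cannot be raised to $1$: for every large $n$, a loss of $\Omega(1/\log n)$ can be necessary even without envy constraints \cite{FG26c}, and this bound carries over to ordered instances by the reduction of \cite{BL16}. By the same reduction, Theorem~\ref{thm:efx} implies the existence theorem for goods of \cite{LLT26,FG26b}. Our proof does not assume that theorem.

We record two consequences. An allocation is \emph{epistemic EF1} if, for each agent, the goods outside her bundle can be redistributed among the others so that her EF1 conditions hold.

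\begin{corollary}\label{cor}
(a) If an ordered instance has integer values, all maximin shares are at most $K$, and $n\ge n_0(1/(K+1))$, then Theorems~\ref{thm:efx} and~\ref{thm:ef1} hold with exact MMS.
(b) Every additive instance with $n\ge n_0(\eps)$, ordered or not, has a complete allocation that is $(1-\eps)$-MMS and epistemic EF1.
\end{corollary}

\subsection{Technical Contribution}

The usual way to restore EFX is to hand a minimal envied subset to an agent who envies it \cite{CKMS21,AR25,AR26}. The bundle she gives up may be useless to everyone else. When the target is close to the MMS, we may be unable to afford even one such loss.

We split a prospective bundle into its last good, the \emph{cap}, and the remainder, the \emph{stem}. Only stems matter for EFX. We first let agents claim prefixes of stems by deferred acceptance \cite{GS62}, and attach caps afterwards, only to unclaimed stems. This has two benefits. Every claim on a stem that was meant to be capped saves a good. Moreover, changing one stem changes the set of claimants by a bounded amount, so the procedure can be used inside a fixed-point argument.

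The fixed point involves prices, in the spirit of \cite{Bud11}, on only $O(\log n)$ intervals of goods. Such a coarse grid suffices because it can be made coarse precisely where the agents have slack. The fixed point either gives the desired allocation or gives prices at which almost nobody can be satisfied cheaply. In the second case we construct exactly $n$ bundles, and the prices show that only polylogarithmically many stems are claimed. The construction is flexible enough to survive these claims.

Several ingredients on the share side come from earlier work. The distinction between large and small slack, the merging of small goods, and the use of a group of similar agents as a buffer appear in \cite{LLT26}. Breakpoints of rounded valuations and bounded exchanges obtained from Dickson's lemma appear in \cite{FG26b}. Both papers place leftover agents by averaging. Requests for ranks are used in \cite{EG26,FG26a,LLT26}.

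\subsection{Further Related Work}

Ordinal relaxations compute the share using $d>n$ bundles. Without envy constraints, $d=n+O(\log^2n)$ suffices \cite{FG26a}. For ordered instances, \cite{AR26} obtain complete EFX with $d=\lceil3n/2\rceil$ and complete EF1 with $d=4\lceil n/3\rceil$. For general additive instances, Hosseini and Pathak \cite{HP26} obtain EF1 with $d=\lfloor\varphi n\rfloor$, where $\varphi$ is the golden ratio. Feige and Fine \cite{FF26} combine EF1 with a constant MMS factor for submodular valuations. Obtaining partial EFX allocations by shrinking given bundles goes back to \cite{CGH19}.

\section{Definitions and Notation}

An instance has agents $N=[n]$, goods $M=[m]$ and additive valuations $v_i:2^M\to\mathbb R_{\ge0}$. It is \emph{ordered} if $v_i(1)\ge\dots\ge v_i(m)$ for all $i$. We identify a good with its rank. A \emph{partial allocation} is a tuple of disjoint bundles $(A_1,\dots,A_n)$. It is \emph{complete} if the bundles cover $M$.

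\begin{definition}
The maximin share $\mu_i$ is the maximum of $\min_r v_i(P_r)$ over partitions $(P_1,\dots,P_n)$ of $M$. An allocation is \emph{$\alpha$-MMS} if $v_i(A_i)\ge\alpha\mu_i$ for all $i$.
\end{definition}

\begin{definition}
An allocation is \emph{EFX} if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all $i,j$ and all $g\in A_j$. It is \emph{EF1} if, whenever $A_j\ne\emptyset$, this holds for some $g\in A_j$.
\end{definition}

\begin{lemma}[\cite{LMMS04}; see Lemma 1 of \cite{AR26}]\label{lem:complete}
For every partial EF1 allocation there is a complete EF1 allocation in which no agent is worse off.
\end{lemma}

Fix an integer $k\ge\max\{1000,100/\eps\}$ and set
\[
\delta=1/k,\qquad \gamma=\delta/10,\qquad \eta=\gamma/8,\qquad \tau=1-100\delta,\qquad m_0=k^2n .
\]
Throughout, $n$ is sufficiently large in terms of $k$. Implicit constants depend only on $k$, and $\pl$ denotes a quantity bounded by $(\log n)^{O(1)}$.

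By appending worthless goods, we assume $m\ge m_0+kn$. If $\mu_i=0$, we add a positive constant to agent $i$'s value for every good, small enough to preserve all her strict comparisons between bundles. An EFX allocation remains EFX when both changes are undone. We may therefore scale so that $\mu_i=1$ for all $i$. A bundle is \emph{acceptable} to $i$ if she values it at least $\tau$. A \emph{solution} is a partial EFX allocation in which everyone has an acceptable bundle.

A \emph{request} is a rank $b$, and it can be served by any good $g\le b$. The \emph{load} of a multiset of requests at $\ell$ is the number of requests that are at most $\ell$.

\begin{lemma}\label{lem:basic}
(a) A multiset of $r$ requests can be served by distinct goods if and only if its load at every $\ell$ is at most $\ell$. In that case it can be served by the goods $1,\dots,r$.

(b) Let $a_1\ge\dots\ge a_r\ge0$. A subsequence containing at least $\lfloor f\ell\rfloor$ of the first $\ell$ terms, for every $\ell$, has sum at least $f\sum_\ell a_\ell-a_1$.
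\end{lemma}
\begin{proof}
In (a), necessity is clear. For sufficiency, serve the $j$-th smallest request by good $j$. In (b), with $a_{r+1}=0$, the sum is at least $\sum_\ell(f\ell-1)(a_\ell-a_{\ell+1})$.
\end{proof}

\section{EFX from Stems and Caps}

A \emph{prefix} of a set of goods is an initial segment of it in the common ranking, possibly the whole set. Algorithm~\ref{alg} takes a list of labelled sets, called \emph{stems}. A \emph{proposal} of a stem is a pair $(i,A)$, where $A$ is a prefix of the stem that is acceptable to $i$. Each stem orders its proposals by increasing $|A|$, and then by $i$. Each agent ranks proposals by value, breaking ties by a fixed order of the labels and then by size.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A list of labelled stems}
\While{some stem has no proposal being held and has a proposal not yet made}{
  It makes its next proposal $(i,A)$\;
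  Agent $i$ holds the best proposal she has received so far and rejects any other\;
}
\Return the proposals being held\;
\caption{\textsc{ClaimPrefixes}}\label{alg}
\end{algorithm}

An agent who holds a proposal at the end is a \emph{claimant}, and its stem is \emph{claimed}. All other agents and stems are \emph{free}. A free stem has made all its proposals, and a free agent has received none.

\begin{lemma}\label{lem:efx}
Give every claimant the prefix she holds. Give every free agent an acceptable bundle consisting of a free stem and at most one further good, ranked after all goods of that stem. If the bundles are disjoint, they form a solution.
\end{lemma}
\begin{proof}
Let $A'$ be an allocated bundle with its last good removed. Since the instance is ordered, it suffices to show that no agent $i$ prefers $A'$ to her own bundle. This is clear if $A'$ is unacceptable to her. Otherwise, $A'$ is a prefix of a stem that is free or was claimed at a longer prefix. So $(i,A')$ was proposed, and $i$ holds something at least as valuable.
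\end{proof}

\begin{lemma}\label{lem:stable}
The outcome of Algorithm~\ref{alg} does not depend on the order in which stems are selected. Adding or deleting one stem changes the set of claimants by at most one element and the set of claimed stems by at most two. This holds even if the stems overlap.
\end{lemma}
\begin{proof}
Fix a complete run. We show by induction that every proposal of a second run occurs in it. This is true for the first proposal of each stem. Any later proposal follows the rejection of its predecessor in favour of a better proposal. Both of these occur in the fixed run. Hence the predecessor is rejected there too, and its successor is made. By symmetry the two runs make the same proposals, and so have the same outcome.

To add a stem, first finish the run without it and then continue. At any moment at most one stem is able to propose. The run ends when a previously free agent receives a proposal or when that stem runs out of proposals. Thus at most one claimant is added, no old free stem becomes claimed, and at most one old claimed stem becomes free.
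\end{proof}

\section{Working with Rounded Valuations}\label{sec:round}

The rounding in this section only certifies that bundles are acceptable. As in \cite{AR26}, envy is always measured with the original valuations.

\subsection{Items and Weights}

Deal the goods after $m_0$ cyclically into $kn$ \emph{packets} $K_1,\dots,K_{kn}$. Every valuation $v$ that respects the ranking satisfies
\begin{equation}\label{eq:packet}
v(K_{kn})\le v(K_r)\le v(K_{kn})+v(m_0)\qquad\text{for all }r.
\end{equation}
The set $J$ of \emph{items} consists of the goods $1,\dots,m_0$ and the packets. We identify a set of items with the set of goods it contains. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:weights}
Every agent $i$ has weights $w_i:J\to[0,1]$ and an integer $h_i\le kn$ with the following properties. Call the goods $1,\dots,h_i$ \emph{big} and all other items \emph{small}, and let $t_i$ be the total weight of the small items.
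\begin{enumerate}
\item $w_i\le v_i$, and $w_i$ is nonincreasing on $[m_0]$ and constant on the packets.
\item Big weights are multiples of $\delta^2$ and are at least $\delta$. Small weights lie in $\{0\}\cup[n^{-2},\delta]$.
\item The big goods can be partitioned into \emph{heads} $H_{i,1},\dots,H_{i,n}$, each of size at most $k$ and possibly empty. There are $y_{i,r}\in[0,1]$ with $\sum_r y_{i,r}=t_i$ and $w_i(H_{i,r})+y_{i,r}\ge1-4\delta$.
\end{enumerate}
\end{lemma}

A head is \emph{pure} if $y_{i,r}\le10\delta$, and \emph{impure} otherwise. A pure head has weight at least $1-14\delta\ge\tau$.

\subsection{The Grid}

The \emph{breakpoints} of $i$ are $0$, $h_i$, every $g<h_i$ with $w_i(g)>w_i(g+1)$, and the multiples of $\lceil\delta n\rceil$ below $h_i$. There are at most $2k^2+2$ of them.

For $\ell\in[m_0]$, let $d_i(\ell)$ be the distance from $\ell$ to the largest breakpoint of $i$ that is at most $\ell$, and put $\sigma(\ell)=\frac1n\sum_i d_i(\ell)$. For a big good $g$, let $b_i(g)$ be the smallest breakpoint that is at least $g$. Then
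\begin{equation}\label{eq:count}
w_i(b_i(g))=w_i(g),\qquad b_i(g)\le g+\delta n,\qquad |\{g\le h_i:b_i(g)\le\ell\}|=\ell-d_i(\ell).
\end{equation}
So $\sigma(\ell)$ measures the room left in $[\ell]$ if every agent asks for $b_i(g)$ instead of $g$. We use a small part of this room for rounding.

\begin{lemma}\label{lem:grid}
There is a grid $1=\ell_1<\dots<\ell_q=m_0$ with $q=O(\log n)$ such that $\ell-\ell^-\le\eta\sigma(\ell)$ for every $\ell\in[m_0]$. Here $\ell^-$ is the largest grid point that is at most $\ell$.
\end{lemma}
\begin{proof}
For each $\ell$, let $2^r$ be the largest power of two not exceeding $1+\eta\sigma(\ell)$. As $\sigma(\ell)\le\ell$, we have $2^r\le\ell$. Put into the grid the largest multiple $x$ of $2^r$ with $x\le\ell$. Then $\ell-x\le\eta\sigma(\ell)$. Also include $m_0$.

Fix $r$, and let $x$ arise from $\ell$ with this exponent. Since $\sigma(\ell)<2^{r+1}/\eta$, at least half of the agents have a breakpoint within distance $2^{r+2}/\eta$ of $x$. Each breakpoint is that close to at most $8/\eta+1$ multiples of $2^r$. Hence each of the $O(\log n)$ exponents contributes at most $2(2k^2+2)(8/\eta+1)$ points.
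\end{proof}

The \emph{cells} are $I_a=\{\ell_{a-1}+1,\dots,\ell_a\}$ for $a\in[q]$, where $\ell_0=0$, and the set $I_0$ of packets. Let $u_{i,a}$ be the smallest $v_i$-value of an item in $I_a$.

\subsection{Prices}

Let $\mathcal R$ consist of $0$ and those numbers $\lceil(1+\delta)^j\rceil$, $j\ge0$, that are at most $n^3$. Taking the least $j\ge 0$ with $(1+\delta)^j\ge y/w$ shows that
\begin{equation}\label{eq:copies}
\text{for all } y\in(0,1] \text{ and } w\in[n^{-2},\delta] \text{ there is } r\in\mathcal R \text{ with } y\le rw\le y+2\delta .
\end{equation}
A \emph{shape} is a vector $z=(z_0,\dots,z_q)$ of nonnegative integers, giving a number of items from each cell. Write $|z|=\sum_a z_a$ and $u_i(z)=\sum_a z_au_{i,a}$, and let $e_a$ be a unit vector. Let
\[
\mathcal Z=\{z+re_a:\ |z|\le k,\ r\in\mathcal R,\ 0\le a\le q\},\qquad\text{so that } |\mathcal Z|=\pl .
\]

\begin{definition}
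Agent $i$ has two kinds of \emph{options}. In both, $z$ is the \emph{stem shape}.
\begin{itemize}
\item An \emph{uncapped} option is $(z,\bot)$, where $z\in\mathcal Z$ and $u_i(z)\ge\tau$.
\item A \emph{capped} option is $(z,a)$, where $a\in[q]$, $|z|<k$, $z$ uses only the cells $1,\dots,a$, $u_{i,a}\ge\delta$, and $u_i(z+e_a)\ge\tau$.
\end{itemize}
\end{definition}

A \emph{price vector} is a vector $p\ge0$ with $\sum_a p_a|I_a|=n$. The price of a shape is $p(z)=\sum_a p_az_a$. The price $p(o)$ of an option is $p(z)$ or $p(z)+p_a$, respectively. Its \emph{cost} is its price, plus a surcharge of $2\gamma$ if it is uncapped.

Let $c_i$ be the least cost of an option of $i$; the proof of Lemma~\ref{lem:cost} shows that she has one. Put
\[
\kappa_i=\kappa_i(p)=\max\{c_i,\ 1-\gamma/2\}.
\]
Agent $i$ is \emph{tight} if $c_i>1-\gamma/2$, and \emph{loose} otherwise.

For a good $\ell\le m_0$ let $p^*(\ell)=\min\{p_a:a\ge1,\ \ell_a\le\ell\}$, and let $p^*=p_0$ on packets. Replacing each item by a cell that attains its $p^*$-price loses no value. This gives the following.

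\begin{lemma}\label{lem:up}
Let $B$ be a multiset of at most $k$ goods from $[m_0]$, together with $r\in\mathcal R$ copies of one item. If $v_i(B)\ge\tau$, then $c_i\le p^*(B)+2\gamma$. If also $r=0$ and each good of $B$ is worth at least $\delta$ to $i$, then $c_i\le p^*(B)$.
\end{lemma}

Put $\lambda_\ell=p^*(\ell)-p^*(\ell+1)\ge0$ for $\ell<m_0$, and $\lambda_{m_0}=p^*(m_0)$. Define
\[
\rho_i=p_0|I_0|+\sum_\ell\lambda_\ell d_i(\ell),\qquad \rho=\frac1n\sum_i\rho_i .
\]

\begin{lemma}\label{lem:cost}
For every price vector and every agent $i$:
\begin{enumerate}
\item[(a)] $\rho_i\le p^*(J)\le n+\eta\rho\le2n$, and the small items of $i$ have total $p^*$-price at most $\rho_i$.
\item[(b)] If $i$ is tight, then $t_i\le2\rho_i$.
\item[(c)] $\kappa_i\le1+\eta(\rho-2\rho_i)/n\le1+\gamma$.
\item[(d)] The stem shape of every least-cost option of $i$ has price at most $1-\gamma$.
\end{enumerate}
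\end{lemma}
\begin{proof}
(a) We have $p^*([m_0])=\sum_\ell\lambda_\ell\ell$. Since $p_a\ge p^*(\ell_a)$, we also have $\sum_{a\ge1}p_a|I_a|\ge\sum_\ell\lambda_\ell\ell^-$. Lemma~\ref{lem:grid} now gives $p^*(J)\le n+\eta\rho$. From $d_i(\ell)\le\ell$ we get $\rho_i\le p^*(J)$, and hence $\rho\le n/(1-\eta)$. The last claim holds because $d_i(\ell)=\ell-h_i$ for $\ell\ge h_i$.

(b) If $t_i>0$, choose a small item $e$ of positive weight minimizing $\pi=p^*(e)/w_i(e)$. If $t_i=0$, put $\pi=1$. By (a), $\pi t_i\le\rho_i$. If $\pi\le1/2$, then \eqref{eq:copies} gives copies of $e$ with weight at least $\tau$ and price at most $1/2$, so $i$ is loose. Thus a tight agent has $\pi>1/2$.

(c) Suppose $\pi>1/2$, and let $a_r=\sum_{g\in H_{i,r}}p^*(b_i(g))$. For a pure head, Lemma~\ref{lem:up} gives $c_i\le a_r$. For an impure head, add copies of $e$ of total weight between $y_{i,r}-10\delta$ and $y_{i,r}-8\delta$. The result has weight at least $\tau$, so
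\[
c_i\le a_r+\pi(y_{i,r}-8\delta)+2\gamma\le a_r+(1-\delta)\pi y_{i,r}.
\]
By \eqref{eq:count}, $\sum_r a_r=p^*(J)-\rho_i$. Summing over the heads gives $nc_i\le n+\eta\rho-\delta\rho_i$, which proves (c) for tight agents. For loose agents, (c) follows from $2\eta\rho_i/n\le4\eta=\gamma/2$.

(d) By (c), $c_i\le1+\gamma$. This settles uncapped options, and capped options with $p_a\ge2\gamma$. If $p_a<2\gamma$, then the option $((k-1)e_a,a)$ shows that $c_i<2\gamma k=1/5$.
\end{proof}

\section{\boldmath $(1-\eps)$-MMS Together with EFX When All Prices Leave Slack}

Put $E_0=3(2q+3)|\mathcal Z|$, $E=2E_0+4$ and $\Delta=3E_0E$. All three are $\pl$. The agents together have at most $E_0$ distinct options.

\begin{theorem}\label{thm:slack}
If $\sum_i\kappa_i(p)\le n-\Delta$ for every price vector $p$, then a solution exists.
\end{theorem}

\subsection{Laying Out the Stems}

Given $x\in[0,2n]^{\mathcal Z}$, we want about $x_z$ stems of each shape $z$, arranged so that a small change in $x$ affects few of them. Order $\mathcal Z$ arbitrarily, number the items of each cell from best to worst, and put $\alpha_{z,a}=\sum_{z'<z}z'_ax_{z'}$. For each integer $r$ with $1\le r\le x_z-2$, the stem labelled $(z,r)$ takes from each cell $a$ the $z_a$ items that follow position
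\begin{equation}\label{eq:position}
\Bigl\lfloor\alpha_{z,a}+rz_a+\frac r{2n}\Bigr\rfloor .
\end{equation}
Positions wrap around at the end of a cell, so that stems are defined for every $x$.

Run Algorithm~\ref{alg} on these stems and let $F(x)=(\theta,\phi)$. Here $\theta_z$ counts the claimed stems with a label $(z,\cdot)$, and $\phi_i\in\{0,1\}$ indicates that agent $i$ is free. Then
\begin{equation}\label{eq:sum}
\sum_z\theta_z+\sum_i\phi_i=n .
\end{equation}

\begin{lemma}\label{lem:layout}
(a) If $\sum_z z_ax_z\le|I_a|$ for all $a$, then the stems are disjoint, have their stated shapes, and use only the first $\lfloor\sum_z z_ax_z\rfloor$ items of cell $a$.

(b) Every $x$ has a neighbourhood on which $\|F(x')-F(x)\|_1\le E_0$.
\end{lemma}
\begin{proof}
If $z_a\ge1$, the positions used by shape $z$ lie in $(\alpha_{z,a},\alpha_{z,a}+z_ax_z]$, and consecutive stems start at least $z_a$ apart. This proves (a).

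For (b), let each $x_z$ change by less than $1$ and each $\alpha_{z,a}$ by less than $1/(2n)$. The offsets $r/(2n)$ are at least $1/(2n)$ apart modulo $1$. So for each pair $(z,a)$, the value of \eqref{eq:position} changes for at most one $r$. In addition, at most one stem per shape appears or disappears. This amounts to at most $(2q+3)|\mathcal Z|$ additions and deletions. Now apply Lemma~\ref{lem:stable}.
\end{proof}

\subsection{The Fixed Point}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Let $\widehat F(x)$ be the convex hull of those values that $F$ takes in every neighbourhood of $x$. It contains $F(x)$. Since $F$ has finite range, $\widehat F(x')\subseteq\widehat F(x)$ for all $x'$ near $x$, so $\widehat F$ has a closed graph. All points of $\widehat F(x)$ satisfy \eqref{eq:sum} and are within $\ell_1$-distance $E_0$ of $F(x)$.

Choose continuous functions $\psi_z(p),\chi_o(p)\in[0,1]$ with
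\[
\psi_z=\begin{cases}1&\text{if }p(z)\le1-\gamma,\\0&\text{if }p(z)\ge1-\gamma/2,\end{cases}
\qquad
\chi_o=\begin{cases}1&\text{if }p(o)\le2,\\0&\text{if }p(o)\ge3.\end{cases}
\]
Consider tuples consisting of a price vector $p$, a vector $x\in[0,2n]^{\mathcal Z}$, vectors $\theta\ge0$ and $\phi\in[0,1]^N$ satisfying \eqref{eq:sum}, and a probability distribution $\xi_i$ on the options of each agent $i$. These tuples form a compact convex set. Define the demand for an option and for a cell by
\[
D_o=\sum_i\phi_i\xi_i(o)+E\chi_o(p),\qquad
\Lambda_a=\sum_z z_ax_z+\sum_{o\text{ with cap }a}D_o .
\]
Update the coordinates simultaneously as follows:
\begin{enumerate}
\item $p$ becomes any price vector maximizing $p\cdot\Lambda$;
\item $x_z$ becomes $\psi_z(p)\bigl(\theta_z+\sum_{o=(z,\cdot)}D_o\bigr)$, which is at most $n+(q+1)E\le2n$;
\item $(\theta,\phi)$ becomes any point of $\widehat F(x)$;
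\item $\xi_i$ becomes any distribution on the least-cost options of $i$.
\end{enumerate}
This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. At that point, \eqref{eq:sum} gives
\[
p\cdot\Lambda\le(1-\gamma/2)\sum_z\theta_z+\sum_oD_o\,p(o)
\le\sum_i\bigl((1-\phi_i)(1-\gamma/2)+\phi_ic_i\bigr)+3E_0E
\le\sum_i\kappa_i+\Delta\le n .
\]
The maximum of $p\cdot\Lambda$ over price vectors is $n\max_a\Lambda_a/|I_a|$. Hence $\Lambda_a\le|I_a|$ for every cell, and Lemma~\ref{lem:layout}(a) applies to $x$.

Run Algorithm~\ref{alg} on the stems for $x$, and let $U$ be the set of free agents. By integrality of bipartite flows, we can assign each $i\in U$ an option in the support of $\xi_i$ so that option $o$ is assigned at most $\lceil\sum_{i\in U}\xi_i(o)\rceil$ times.

Let $o=(z,\cdot)$ be assigned at least once. By Lemma~\ref{lem:cost}(c) and (d), $\chi_o=\psi_z=1$. So the number of agents assigned to $o$ is at most
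\[
\sum_i\phi_i\xi_i(o)+E_0+1=D_o-E_0-3 .
\]
The number of free stems of shape $z$ is at least
\[
x_z-3-(\theta_z+E_0)=\sum_{o'=(z,\cdot)}D_{o'}-E_0-3 .
\]
Thus every free agent can take her own free stem of the required shape. Since $\Lambda_a\le|I_a|$, the unused end of each cell contains enough caps. Each cap is ranked after all goods of its stem. The bundles are acceptable by the definition of an option, so Lemma~\ref{lem:efx} applies.
\end{proof}

\section{\boldmath $(1-\eps)$-MMS Together with EFX When Some Prices Are Tight}

\begin{theorem}\label{thm:tight}
If $\sum_i\kappa_i(p)>n-\Delta$ for some price vector $p$, then a solution exists.
\end{theorem}

Fix such a vector $p$. Put $W=\lceil\Delta/\eta\rceil$, and let $[h]$ be the set of goods in $[m_0]$ whose $p^*$-price is at least $8\gamma$.

\begin{lemma}\label{lem:tight}
We have $\rho\le W$, $p^*(J)\le n+W$ and $\sum_i(1-\kappa_i)^+\le W$. At most $W$ agents are loose. A tight agent $i$ has at most $k\rho_i$ impure heads and satisfies $0\le h-h_i\le2k\rho_i$.
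\end{lemma}
\begin{proof}
Lemma~\ref{lem:cost}(c) gives $\sum_i\kappa_i\le n-\eta\rho$ and $\sum_i(\kappa_i-1)^+\le\eta\rho$. Hence $\eta\rho\le\Delta$ and $\sum_i(1-\kappa_i)^+\le2\Delta$. Each loose agent contributes $\gamma/2$ to the last sum. With Lemma~\ref{lem:cost}(a), this proves the first two sentences.

Let $i$ be tight. She has at most $t_i/(10\delta)\le k\rho_i$ impure heads. Applying Lemma~\ref{lem:up} to $k$ copies of a big good $g$ gives $kp^*(g)\ge c_i>1-\gamma/2$. So $p^*(g)\ge8\gamma$ and $h_i\le h$. Finally, $8\gamma(h-h_i)\le\rho_i$ by Lemma~\ref{lem:cost}(a).
\end{proof}

\subsection{Slots for Almost All Agents}

A \emph{slot} is a multiset of at most $k$ requests. A pure head $H_{i,r}$ defines the slot $\{b_i(g)^-:g\in H_{i,r}\}$. At most $Q=(q+1)^k$ different slots arise in this way.

The \emph{type} of $i$ is the function on grid points that equals $w_i(\ell)$ for $\ell\le h_i$ and $0$ otherwise. It is nonincreasing and takes values among $O(1)$ fixed numbers, so there are $\pl$ types. Goods serving a slot of $i$ form an acceptable bundle for every agent of her type, and each of them is worth at least $\delta$ to those agents.

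Put $s=6k^2W$; this will bound the number of claimants. Set aside the loose agents and the at most $k^3W$ agents with $\rho_i>\delta^3n$. Then set aside every type with fewer than $k^2(s+Q)$ remaining members. In total, $\pl$ agents are set aside. Call the others \emph{regular}. From now on, a type $T$ means the nonempty set of its regular members, and $n_T=|T|$.

Give every pure head of every regular agent mass $1/n$. For each type and each slot, add up the mass of the heads of that type that define the slot, round down, and take that many copies of the slot. Call these the \emph{old slots}. Type $T$ has at most $n_T$ of them.

\begin{lemma}\label{lem:slots}
(a) There are at least $n-E_1$ old slots, where $E_1=\pl$. Their load at every $\ell$ is at most $\ell^-$.

(b) Let $i'$ be any agent with $w_{i'}([h])\ge(1-20\delta)n$. Every type $T$ has at least $\delta^2n_T$ old slots that are acceptable to $i'$ however they are served.
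\end{lemma}
\begin{proof}
(a) We lose one unit of mass for each agent set aside, at most $k\rho$ for impure heads, and at most $Q$ per type by rounding. For the load, let $\ell'$ be the largest rank with $(\ell')^-=\ell^-$. Then $b^-\le\ell$ exactly when $b\le\ell'$. By \eqref{eq:count} and Lemma~\ref{lem:grid}, the load is at most $\ell'-\sigma(\ell')\le\ell^-$.

(b) Write $w=w_{i'}$, and give a request $b$ the weight $w(b)$. For $i\in T$, \eqref{eq:count} and Lemma~\ref{lem:tight} show that the slots of her pure heads have total weight at least
\[
w([h_i])-\delta n-k^2\rho_i\ \ge\ w([h])-\delta n-(k^2+2k)\rho_i\ \ge\ (1-23\delta)n .
\]
Rounding down loses weight at most $kQ\le\delta n_T$. So the old slots of $T$ have total weight at least $(1-24\delta)n_T$. There are at most $n_T$ of them, each of weight at most $k$. Hence at least $(1-24\delta-\tau)n_T/k\ge\delta^2n_T$ of them have weight at least $\tau$.
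\end{proof}

\subsection{Reaching Exactly $n$ Bags}

We obtain the missing slots by exchanging a few old slots for heads of a single agent. The new slots must also suit many other agents, because we do not yet know who will be a claimant.

Consider nonempty zero-sum multisets of vectors from $\{-k,\dots,k\}^{k^2+1}$. The multiplicity vectors of the inclusion-minimal ones form an antichain. By Dickson's lemma, every antichain in $\mathbb N^r$ is finite. So the minimal ones have size at most some $C=C(k)$. Put
\[
E_2=C(E_1+4kW),\qquad R=kE_2,
\]
where we take $E_1$ to be an integer. For a multiple $\omega\in[\delta,1]$ of $\delta^2$, let $\beta_i(\omega)$ be the number of big goods of $i$ with weight at least $\omega$. With $0^-=0$, put
\[
\widetilde\beta_i(\omega)=\min\{\beta_i(\omega),\ \beta_i(\omega)^-+R\}.
\]
Since $\rho\le W$, at least $n/3$ regular agents have $\rho_i\le2W$. Group these agents by their type, by $h_i\in[h-4kW,h]$, and by the function $\widetilde\beta_i$. There are $\pl$ groups. Let $G$ be a largest one, so that $|G|\ge n/\pl$, and let $j\in G$ minimize $t_j$.

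A head of $j$ defines a \emph{new slot}, which has a request $\widetilde\beta_j(w_j(g))$ for each good $g$ of the head. For every member of $G$, a good serving this request has weight at least $w_j(g)$.

\begin{lemma}\label{lem:trade}
There is a family of exactly $n$ slots that can be served by distinct goods of $[h_j]$. It consists of old slots and at most $E_2$ new slots, defined by distinct heads of $j$.
\end{lemma}
\begin{proof}
Serve the old slots using Lemmas~\ref{lem:slots}(a) and~\ref{lem:basic}(a). All goods used lie in $[h]$. Delete the at most $4kW$ slots that use a good after $h_j$, and let $Y$ be the remaining family.

The \emph{profile} of a subset of $[h_j]$ lists its number of goods of each $w_j$-weight, followed by a last coordinate equal to $1$. The following vectors sum to zero:
\begin{itemize}
\item the profiles of the $n$ heads of $j$;
\item the negated profiles of the bundles serving $Y$;
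\item for each unused good of $[h_j]$, the negated unit vector of its weight;
\item $n-|Y|$ \emph{marked} copies of the negated last unit vector.
\end{itemize}
Split them into minimal zero-sum multisets, and keep those that contain a marked vector. At most $C(n-|Y|)\le E_2$ vectors are kept.

Let $Z$ be the kept heads and $Y'$ the kept slots. The last coordinate gives $|Y\setminus Y'|+|Z|=n$. By the other coordinates, the heads in $Z$ can be rebuilt, weight by weight, from unused goods and the goods of $Y'$. So if each good $g$ of these heads requests $\beta_j(w_j(g))$, then these requests and $Y\setminus Y'$ can be served together within $[h_j]$.

Now replace each such request $\beta$ by $\widetilde\beta$. The load changes only at ranks $\ell$ with $\widetilde\beta\le\ell<\beta$. Such a rank satisfies $\ell\ge\ell^-+R$, and its load is at most $\ell^-+k|Z|\le\ell$. There are at most $h_j$ requests, so Lemma~\ref{lem:basic}(a) finishes the proof.
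\end{proof}

Serve this family, and call the resulting sets \emph{old bags} and \emph{new bags}. Two tasks remain: completing the bags that come from impure heads, and providing for agents to whom Lemma~\ref{lem:slots}(b) does not apply.

\paragraph{Spare stems.} Let $D=\lfloor\delta n\rfloor$ and $g^*=h+\lceil D/2\rceil$. Since $h\le kn+4kW$, we have $g^*\le m_0$. For $u=0,\dots,W-1$, the $u$-th \emph{spare stem} consists of the goods $h+rD-u$ that lie in $[m_0]$ and the packets with index $rD-u$, for $r\ge1$. The spare stems are disjoint. Each has at most $2k^3$ items, and none contains a good before $g^*$.

\paragraph{Completing the new bags.} Every $i\in G$ has the same small items, and $t_i\le4W$. Hence each item in a spare stem has $w_i$-weight at most $8W/D$. All spare stems together therefore have $w_i$-weight at most $\delta$.

For a new bag from an impure head $H_{j,r}$, put $f_r=y_{j,r}/t_j$. These fractions sum to at most $1$. In the sequence of small goods of $[m_0]$ outside the spare stems, let this bag request the positions $\lceil1/f_r\rceil,\lceil2/f_r\rceil,\dots$, as far as they exist. The load at $\ell$ is $\sum_r\lfloor f_r\ell\rfloor\le\ell$, so the requests can be served. Do the same for the remaining packets. By Lemma~\ref{lem:basic}(b), the bag gains weight at least
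\[
f_r(t_i-\delta)-2\delta\ge y_{j,r}-3\delta\qquad\text{for every }i\in G.
\]
Now every new bag is acceptable to all of $G$, and every old bag is acceptable to all of its type.

\subsection{Bounding the Claims}

Remove the last good of each of the $n$ bags to obtain its stem. Run Algorithm~\ref{alg} on these stems and the spare stems.

\begin{lemma}\label{lem:spare}
No tight agent accepts a spare stem. Every free agent $i$ satisfies $w_i([h])\ge(1-20\delta)n$.
\end{lemma}
\begin{proof}
The small items of $j$ have total $p^*$-price at most $2W$. So $p^*(g^*)$ and $p_0$ are $O(W/n)$. Suppose $i$ accepts a spare stem. By \eqref{eq:packet}, each of its items is worth at most $v_i(g^*)+v_i(K_{kn})$. Hence $g^*$ or $K_{kn}$ is worth at least $\tau/(4k^3)$. Applying Lemma~\ref{lem:up} to a bounded number of copies of that item gives $c_i\le2\gamma+O(W/n)$. So $i$ is loose.

Suppose that $w_i([h])<(1-20\delta)n$. Since $w_i(J)\ge(1-4\delta)n$, the items outside $[h]$ have weight at least $16\delta n$. By Lemma~\ref{lem:basic}(b), every spare stem has weight at least $14$. So $i$ accepts all of them and is loose. If she were free, all $W$ spare stems would be claimed by other loose agents. This contradicts Lemma~\ref{lem:tight}.
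\end{proof}

\begin{lemma}\label{lem:few}
There are at most $s$ claimants.
\end{lemma}
\begin{proof}
At most $k\rho_j\le2kW$ bags come from impure heads. Call the other bags \emph{plain}. Charge each old bag to an agent of its type and each plain new bag to a member of $G$, so that no agent is charged more than twice. If $B$ is charged to $i$, then Lemma~\ref{lem:up} gives $p^*(B)\ge c_i=\kappa_i$. Summing over all $n$ bags and using Lemma~\ref{lem:tight}, we get $\sum_B(1-p^*(B))^+\le2W+2kW$. Since $p^*(J)\le n+W$, it follows that
\[
\sum_B(p^*(B)-1)^+\le(2k+3)W .
\]
Suppose a tight agent claims the stem of a plain bag $B$. By Lemma~\ref{lem:up}, the stem has $p^*$-price more than $1-3\gamma$. The last good of $B$ lies in $[h]$, so $p^*(B)>1+5\gamma$. There are at most $(2k+3)W/(5\gamma)\le5k^2W$ such bags. Adding the loose agents and the bags that are not plain gives at most $5k^2W+W+2kW\le s$ claimants.
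\end{proof}

\subsection{Matching the Free Agents}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Call a bag free if its stem is free. There are at least as many free bags as free agents. By Lemma~\ref{lem:efx}, it suffices to give every free agent a different acceptable free bag.

First give the free new bags to distinct free members of $G$. This is possible because $|G|\ge s+E_2$. For a type $T$, let $B_T$ be its free old bags and $U_T$ its free members who still have no bag. Put $a_T=n_T-|U_T|$. Then $a_T\le s+E_2$ for the type containing $G$, and $a_T\le s$ for all other types. In both cases $a_T\le\delta^2n_T$.

Select $\min\{|U_T|,|B_T|\}$ members of each $U_T$ to stay with their type. Call all other free agents without a bag \emph{guests}; these include the free agents who were set aside. Let $x_T=(|B_T|-|U_T|)^+$. Counting bags and agents shows that there are at most $\sum_Tx_T$ guests. Distribute them so that at most $x_T$ go to type $T$.

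If $x_T>0$, then $|B_T|=n_T-a_T+x_T$. So at most $a_T-x_T$ of the original old slots of $T$ were deleted or had their stem claimed. By Lemmas~\ref{lem:spare} and~\ref{lem:slots}(b), each guest accepts at least
\[
\delta^2n_T-(a_T-x_T)\ge x_T
\]
bags of $B_T$. Hence the guests sent to $T$ can choose distinct acceptable bags one after another. The members who stayed accept every bag of $B_T$, and enough bags remain for them.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:efx} and~\ref{thm:ef1}]
One of Theorems~\ref{thm:slack} and~\ref{thm:tight} applies, and $\tau\ge1-\eps$. This proves Theorem~\ref{thm:efx}. Since EFX implies EF1, Lemma~\ref{lem:complete} then gives Theorem~\ref{thm:ef1}.
\end{proof}

\section{Conclusion}

In ordered instances, the MMS factor that is compatible with partial EFX, and with complete EF1, tends to $1$ as the number of agents grows.

Three questions remain open. The first is whether the same holds without a common ranking, where we obtain only epistemic EF1. The second is whether the EFX allocation in Theorem~\ref{thm:efx} can be made complete. The third is whether these allocations can be found in polynomial time for fixed $\eps$, which our fixed-point argument does not show.

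\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We omit the index $i$ and start with an order-preserving normalization, as in \cite{AR26}. Take an MMS partition and divide the value of each good by the value of its part. Let $\bar v(g)$ be the $g$-th largest of the resulting numbers. Then $\bar v\le v$, the function $\bar v$ is nonincreasing, and $M$ has a partition $P_1,\dots,P_n$ with $\bar v(P_r)=1$ for all $r$.

Call $g$ big if $\bar v(g)\ge\delta$. There are at most $kn$ big goods. Let $H_r$ be the set of big goods in $P_r$, so $|H_r|\le k$. Put $\bar y_r=\bar v(P_r\setminus H_r)$ and $\bar t=\sum_r\bar y_r$.

For a big good, obtain $w$ by rounding $\bar v$ down to a multiple of $\delta^2$. Each head loses at most $\delta$. On the other goods of $[m_0]$ put $w=\bar v$, and give each packet the weight $\bar v(K_{kn})\le\delta$. Finally, replace every weight below $n^{-2}$ by $0$. Properties 1 and 2 hold.

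By \eqref{eq:packet}, the packets lose in total at most
\[
kn\,\bar v(m_0)\le\frac{kn\,\bar t}{m_0-kn}\le2\delta\bar t .
\]
The last step loses at most $|J|/n^2\le\delta$. So $0\le\bar t-t\le2\delta\bar t+\delta$. Put $y_r=\bar y_r\,t/\bar t$, or $y_r=0$ if $\bar t=0$. These numbers lie in $[0,1]$ and sum to $t$. Since $\bar y_r\le\min\{1,\bar t\}$, we have $\bar y_r-y_r\le3\delta$. This gives property 3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) With $\eps=1/(K+1)$ we have $(1-\eps)\mu_i>\mu_i-1$, and all bundle values are integers.

(b) We follow the argument for epistemic EFX in \cite{CGR23}. Sort each agent's values to obtain an ordered instance with the same maximin shares, and apply Theorem~\ref{thm:ef1}. For $\ell=1,\dots,m$, let the owner of rank $\ell$ take her favourite remaining original good. It is one of her top $\ell$ goods.

So, for every $\ell$, agent $i$ owns at least as many of her top $\ell$ goods as she owned ranks in $[\ell]$. Her value therefore does not decrease. Also, her $r$-th best good outside her bundle is worth no more to her than the $r$-th best rank that she did not own. Give that good to the owner of that rank. In this redistribution, each other bundle with its best good removed is worth no more to $i$ than in the ordered allocation. Hence her EF1 conditions hold.
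\end{proof}

\end{document}
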